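# Accuracy of Back-Fitted ℓ₁-Penalized Greedy Pursuit for Libraries of Finite Metric Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the greedy algorithm for ℓ₁-penalized least squares that adds the term having the largest inner product with the residual and then refits all selected terms. For libraries of metric dimension $d$, we find the worst-case number of steps needed to bring every inner product below $c$ times its allowed level. This number is a power of $R$, the normalized ratio of the ℓ₁ norm of the solution to the penalty multiplier, and the exponent is a staircase function of $c$. For $1+2/L<c<1+2/(L-1)$ it equals $S_L/(1+S_L)$, where $S_L=\sum_{j=1}^L(d/2)^j$. For $c>3$ the algorithm thus matches the best subsets of terms. For the exact minimum, in contrast, the worst-case convergence exponent is $\max\{1,2/d\}$, so that a finite dimension $d\ge2$ gives no polynomial improvement on the classical rate $1/m$.

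# Chapter 1. Introduction

When a library of candidate terms has small covers, linear combinations of its members can be approximated with fewer terms. Huang [7] uses this fact to reduce the multiplier of an ℓ₁ penalty and so improve the risk of the penalized least squares estimator. The same dissertation introduces ℓ₁-penalized greedy pursuit, whose computational accuracy after $m$ steps is shown to be of order $1/m$. Both results rest on random sampling of terms, but only the statistical one benefits from the covers. We ask whether the algorithm benefits as well, once it is allowed to refit all of its coefficients. The answer depends on how much inflation of the penalty one tolerates. Our objectives are:

1. To bound the accuracy of the algorithm in terms of the metric dimension, for each inflation factor $1+2/L$.
2. To show that the resulting exponents, and the factors at which they change, are best possible.
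3. To determine the convergence exponent when no inflation is tolerated.
4. To reduce the number of steps that suffices for the risk bound of [7].

## 1.1 Problem Description and Setting

Let $\mathcal H$ be a subset of a real Hilbert space, closed under sign change, on which each $\langle r,\cdot\rangle$ attains its maximum. In regression the norm is the empirical $L_2$ norm. The variation $V(f)$ is the infimum of those $v\ge0$ for which $f$ lies in $v$ times the closed convex hull of $\mathcal H$. For a target $Y$ and $\lambda\ge0$, the criterion is
$$\|Y-f\|^2+2\lambda V(f).$$
Our $2\lambda$ is the multiplier called $\lambda$ in [7]. For $\lambda>0$, let $f_\lambda$ be the minimizer and $J^*$ the minimum.

**Assumption (D) (Metric dimension).** There are positive $A$ and $d$ such that, for every integer $k\ge1$, the library can be partitioned into at most $k$ cells of diameter at most $Ak^{-1/d}$.

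Up to the value of $A$, this says that the covering numbers are $O(\varepsilon^{-d})$. Taking $k=1$ gives $\|h\|\le A/2$.

**Definition (Back-fitted pursuit).** Start with $f_0=0$, $v_0=0$ and $r_0=Y$. At step $t\ge1$, choose $h_t\in\mathcal H$ attaining
$$\mu_{t-1}=\max_{h\in\mathcal H}\langle r_{t-1},h\rangle .$$
Then choose $\beta$ to minimize $\|Y-\sum_{j\le t}\beta_jh_j\|^2+2\lambda\sum_{j\le t}|\beta_j|$. Put
$$f_t=\sum_{j\le t}\beta_jh_j,\qquad v_t=\sum_{j\le t}|\beta_j|,\qquad r_t=Y-f_t,\qquad J_t=\|r_t\|^2+2\lambda v_t .$$
Selected terms are retained even when their coefficients vanish.

This combines the selection rule of Variant 2 in [7, Section 3.3] with the refitting permitted in Variant 1. The fit is the exact minimizer once $\mu_t\le\lambda$. A natural stopping time is therefore
$$N_c=\min\{t\ge0:\mu_t\le c\lambda\},\qquad c>1 .$$

## 1.2 Summary of the conclusions

For integers $L\ge1$, set
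$$c_L=1+\frac2L,\qquad S_L=\sum_{j=1}^L\Big(\frac d2\Big)^j,\qquad p_L=1+\frac1{S_L},$$
with $c_0=\infty$ and $S_0=0$. Under (D), we show that for every $L$, $m$ and $f$,
$$J_m\le\|Y-f\|^2+2c_L\lambda V(f)+4^{1+1/d}A^2V(f)^2\Big(\frac{16L}{m}\Big)^{p_L}.\tag{1.1}$$
The algorithm does not depend on $L$, so these bounds hold simultaneously. The exponent $p_L$ cannot be raised, even if $c_L$ is replaced by any constant smaller than $c_{L-1}$.

Among problems satisfying (D) with $A^2V(f_\lambda)/\lambda\le R$, the largest value of $N_c$ consequently has the following order as $R\to\infty$.

| Factor | Number of steps | Case $d=2$ | Case $d=4$ |
|---|---|---|---|
| $c>3$ | $R^{d/(d+2)}$ | $R^{1/2}$ | $R^{2/3}$ |
| $2<c<3$ | $R^{S_2/(1+S_2)}$ | $R^{2/3}$ | $R^{6/7}$ |
| $5/3<c<2$ | $R^{S_3/(1+S_3)}$ | $R^{3/4}$ | $R^{14/15}$ |
| $c_L<c<c_{L-1}$ | $R^{S_L/(1+S_L)}$ | $R^{L/(L+1)}$ | $R^{1-1/(2^{L+1}-1)}$ |

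There are no logarithmic factors. The lower bounds use finite libraries that are constructed for the purpose and vary with $R$.

## 1.3 Related greedy algorithms

### 1.3.1 Algorithms without a penalty

The rate $1/m$ for squared error goes back to Jones [8], and it is developed for arbitrary targets by Barron, Cohen, Dahmen and DeVore [1]. Makovoz [12] showed by stratified sampling that better subsets exist. Under (D), his argument gives $2m$ terms that come within $A^2V(f_\lambda)^2m^{-1-2/d}$ of $J^*$; compare [7, Lemma 8.4].

For $\lambda=0$, back-fitted pursuit is the orthogonal greedy algorithm. Siegel and Xu [15] proved that its excess squared error is $O(m^{-2\alpha})$ whenever the entropy numbers of the convex hull of $\mathcal H$ are $O(k^{-\alpha})$, with $\alpha>1/2$. Extensions are in Li and Siegel [11] and in [16]. Their argument uses the orthogonality of the residual to the selected terms. With a penalty, those inner products are only confined to $[-\lambda,\lambda]$. The staircase measures what is lost by this change.

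### 1.3.2 Algorithms with a penalty

For $\lambda>0$ the algorithm is known as the fully corrective conditional gradient method, as column generation, or as an exchange method. General bounds of order $1/m$ for methods of this kind are in [3, 7, 14]. Linear rates hold under nondegeneracy of the solution [2, 5], or with constants that depend on the geometry of a finite library [10]. We know of no earlier bound for this algorithm that improves the exponent uniformly over targets using covering numbers alone.

A slow trajectory of a fully corrective method over strongly convex sets is given in [17]. Our construction borrows two older ideas. One is the flat face on which a cutting plane method stalls, as in Nemirovski's example for Kelley's method [13, Section 3.3]. The other is a path that counts through a product set, as in Klee and Minty [9].

## 1.4 Layout of the Paper

Chapter 2 proves (1.1). Chapter 3 constructs the libraries on which it is sharp. Chapter 4 draws the conclusions for stopping times and for the exact minimum. Chapter 5 treats risk and examples. Two supporting lemmas are in the appendix.

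# Chapter 2. Computational Accuracy Bounds

## 2.1 Basic properties of the iterates

**Lemma 2.1** *For $0\le t\le s$ and every $f$ of finite variation, the following hold.*

*(a) $|\langle r_s,h_j\rangle|\le\lambda$ for $1\le j\le s$, and $\langle r_s,f_s\rangle=\lambda v_s$.*

*(b) $\|r_s-r_t\|^2\le J_t-J_s$.*

*(c) $J_s\le\|Y-f\|^2+2\mu_sV(f)$.*

*(d) Under (D), $J_s\le\|Y-f\|^2+2\lambda V(f)+A^2V(f)^2/(s+3)$ for $s\ge1$.*

**Proof:** Part (a) consists of the optimality conditions for the coefficients. By (a), every $f$ satisfies
$$\|Y-f\|^2=\|r_s+f_s-f\|^2=J_s-2\langle r_s,f\rangle+\|f_s-f\|^2 .$$
Since $\langle r_s,f\rangle\le\mu_sV(f)$, this gives (c). Taking $f=f_t$ and using $\langle r_s,f_t\rangle\le\lambda v_t$ gives (b).

For (d) we may assume $V=V(f)>0$. Put $e_s=J_s-\|Y-f\|^2-2\lambda V$, which is nonincreasing. If $e_{s-1}>0$, then (c) gives $\mu_{s-1}-\lambda\ge e_{s-1}/(2V)$. Adding the best positive multiple of $h_s$ to $f_{s-1}$ lowers the criterion by $(\mu_{s-1}-\lambda)^2/\|h_s\|^2$. Hence
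$$e_s\le e_{s-1}-e_{s-1}^2/(A^2V^2).$$
This gives $e_1\le A^2V^2/4$, and then (d) by induction. ∎

## 2.2 Chains of nearby terms

A selected term has an inner product above $\lambda$ just before its selection, and at most $\lambda$ afterwards. An earlier term close to it must undergo nearly the same fall. Along a chain of terms these falls add up, while the interval $[-\lambda,\lambda]$ has room for a total of only $2\lambda$.

**Lemma 2.2** *For any steps $s=t_1>t_2>\dots>t_{L+1}\ge1$,*
$$\sum_{i=1}^L\mu_{t_i-1}\le(L+2)\lambda+\sum_{i=1}^L\|r_s-r_{t_i-1}\|\,\|h_{t_{i+1}}-h_{t_i}\| .$$

**Proof:** Because $\langle r_{t_i-1},h_{t_i}\rangle=\mu_{t_i-1}$, we have the identity
$$\langle r_s,h_{t_{i+1}}-h_{t_i}\rangle=\langle r_{t_i-1},h_{t_{i+1}}\rangle-\mu_{t_i-1}+\langle r_s-r_{t_i-1},h_{t_{i+1}}-h_{t_i}\rangle .$$
The first term on the right is at most $\lambda$, by Lemma 2.1(a) and $t_{i+1}\le t_i-1$. Sum over $i$. The left side telescopes to $\langle r_s,h_{t_{L+1}}-h_{t_1}\rangle$, which is at least $-2\lambda$. Apply the Cauchy–Schwarz inequality to the last terms. ∎

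The next lemma finds chains for which all the products are small. The early links join steps that are close in time and use coarse cells. The later links reach further back and use finer cells.

**Lemma 2.3** *Assume (D). Let $I=\{n+1,\dots,n+m\}$, with $n\ge0$ and $m\ge2L$. Put $\mu=\min_{t\in I}\mu_{t-1}$ and $\Delta=J_n-J_{n+m}$. Then*
$$(\mu-c_L\lambda)_+^2\le4^{1/d}A^2\,\Delta\,(2L/m)^{p_L}.$$

**Proof:** For $1\le i\le L$, take a partition of $\mathcal H$ into at most $k_i$ cells of diameter at most $\varepsilon_i$, where $\sum_ik_i\le m/2$. For $t\in I$, let $\pi_i(t)$ be the latest step of $I$ before $t$ whose term lies in the same cell as $h_t$ in the $i$th partition. The map $\pi_i$ is injective, and it is undefined at no more than $k_i$ steps. Telescoping within each cell gives
$$\sum_t\big(J_{\pi_i(t)-1}-J_{t-1}\big)\le k_i\Delta,\tag{2.1}$$
where the sum is over the domain of $\pi_i$ and all its terms are nonnegative.

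For $s\in I$, define $t_1=s$ and $t_{i+1}=\pi_i(t_i)$. Each map $s\mapsto t_i$ is injective. So at most $k_i$ starting points fail at link $i$, and the set $G$ of starting points with a complete chain has at least $m/2$ members. By Lemma 2.1(b),
$$\|r_s-r_{t_i-1}\|^2\le(J_{s-1}-J_s)+\sum_{j<i}\big(J_{\pi_j(t_j)-1}-J_{t_j-1}\big).$$
By injectivity and (2.1), the sum of the right side over $G$ is at most $\Delta(1+\sum_{j<i}k_j)$. Average Lemma 2.2 over $G$ and use Jensen's inequality to obtain
$$L(\mu-c_L\lambda)\le\sqrt{\frac{2\Delta}{m}}\;\sum_{i=1}^L\varepsilon_i\Big(1+\sum_{j<i}k_j\Big)^{1/2}.\tag{2.2}$$

It remains to balance the terms. Let $E=(m/2L)^{1/S_L}\ge1$ and $Q_i=E^{S_i}$. Since $S_i=(d/2)(1+S_{i-1})$,
$$Q_i^{2/d}=E\,Q_{i-1}.\tag{2.3}$$
Take $k_i=\lfloor Q_i\rfloor\ge Q_i/2$, so that $\sum_ik_i\le LQ_L=m/2$. By (D) and (2.3) we may take $\varepsilon_i=2^{1/d}A(EQ_{i-1})^{-1/2}$. Also $1+\sum_{j<i}k_j\le LQ_{i-1}$. Each term of the sum in (2.2) is thus at most $2^{1/d}A\sqrt{L/E}$. Therefore
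$$(\mu-c_L\lambda)_+^2\le4^{1/d}A^2\Delta\,\frac{2L}{mE},$$
which is the claim. ∎

## 2.3 General accuracy bound

**Theorem 2.4 (Accuracy of back-fitted pursuit)** *Assume (D). For every $Y$, every $\lambda\ge0$, all integers $L,m\ge1$ and every $f$ of finite variation, inequality (1.1) holds.*

**Remarks:**

1. For $L=1$ the exponent is $1+2/d$, which is that of the best subsets. Its price is a factor 3 on the penalty of the comparison function.

2. Suppose $h_t$ only attains the maximum to within a factor $w\ge1$. Redefine $\mu_{t-1}$ as $\langle r_{t-1},h_t\rangle$. Then Lemma 2.1(c), and with it the theorem, holds with $wV(f)$ in place of $V(f)$.

**Proof:** Write $V=V(f)$ and $e_t=J_t-\|Y-f\|^2-2c_L\lambda V$. This sequence is nonincreasing, and Lemma 2.1(c) gives $e_t\le2V(\mu_t-c_L\lambda)$.

Suppose $m\ge2L$ and $e_{2m}>0$. Apply Lemma 2.3 with $n=m$. There $e_{2m}\le2V(\mu-c_L\lambda)$ and $\Delta\le e_m$. So
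$$e_{2m}^2\le B\,(2L/m)^{p_L}e_m,\qquad B=4^{1+1/d}A^2V^2 .$$
Lemma 2.1(d) gives $e_1\le B$. Lemma 6.1 in the appendix, with $M=2L$, yields $e_m\le B(16L/m)^{p_L}$. ∎

# Chapter 3. Lower Bounds for Back-Fitted Pursuit

## 3.1 Setting and Goal

We build a library on which the algorithm behaves as a counter with $L$ digits. The digit that changes fastest corresponds to the coarsest scale of the library.

In this section and the next, $\lambda=1$, $L\ge2$ and $1\le c<c_{L-1}$. Fix $b\in(c,c_{L-1})$ and put $\delta=b-1$. Then
$$(L-1)\delta<2,\qquad b<3 .$$
Fix $u\in(1,3/b)$ and $K\in(1,2/\delta)$. Choose $0<T_1<\dots<T_L$ successively so that
$$(K-1)T_i>\delta+\sum_{j<i}T_j,\qquad T_i\ge\sum_{j<i}(T_j+\delta).\tag{3.1}$$
These numbers, and the constants $C$ in this section and the next, depend only on $L$ and $c$.

The free parameters are integers $q_1,\dots,q_L\ge1$ and scales $a_1,\dots,a_L\in(0,1]$ satisfying
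$$q_ia_i^{-2}\le a_{i+1}^{-2},\qquad i<L.\tag{3.2}$$
Put $W=q_La_L^{-2}\ge1$, so that $q_ia_i^{-2}\le W$ for all $i$.

## 3.2 A library that counts

### 3.2.1 Constructing the library and the target

Take orthonormal vectors $e$, $e'$ and $e_{i,l}$, for $1\le i\le L$ and $0\le l<q_i$. Set $e_{i,q_i}=0$.

A *word* is a tuple $\tau=(\tau_1,\dots,\tau_L)$ with $0\le\tau_i\le q_i$. We say that $\tau$ precedes $\omega$ if $\tau_i<\omega_i$ at the largest level $i$ at which they differ. There are $N=\prod_i(q_i+1)$ words.

The library consists of the following vectors and their negatives:

- two *starting terms*, $g_1=ue+e'$ and $g_2=(3/b-2u)e-2e'$;
- the *guard terms* $\phi_{i,l}=e/b-Ka_ie_{i,l}$, for $l<q_i$;
- the *counting terms* $h_\tau=e-\sum_ia_ie_{i,\tau_i}$, one for each word.

The last counting term is $e$. The target is
$$Y=Ve-\sum_{i}\sum_{l<q_i}\frac{T_i}{a_i}\,e_{i,l}.$$
Note that
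$$e=\frac b3(2g_1+g_2).\tag{3.3}$$
Thus the starting terms can represent $Ve$, but at $b$ times the necessary ℓ₁ cost. The algorithm will go through all the other words before it selects $e$.

### 3.2.2 The path of the algorithm

**Lemma 3.1** *There is a constant $C$ with the following property. Suppose $V\ge CW$, and put $f=Ve$. After an arbitrarily small perturbation, within the same space, of the counting terms other than $e$, every run of back-fitted pursuit satisfies*
$$\mu_t>c,\qquad J_t>\|Y-f\|^2+2cV+(b-c)V,\qquad 0\le t\le N.$$
*Moreover, $\|Y-f\|^2\le V$ and $V(f)\le V$.*

**Proof:** We first describe one run on the unperturbed library, and then remove the relevant ties.

Call a selected term *active* at $r$ if its inner product with $r$ equals 1. By the optimality conditions, $r$ is the residual provided that:

- all selected terms have inner products with $r$ in $[-1,1]$;
- $Y-r$ is a nonnegative combination of active terms.

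*Step 1: the starting terms.* Up to bounded errors, the inner products of $Y$ with $g_1$, $g_2$, the guard terms and the counting terms are
$$uV,\qquad(3/b-2u)V,\qquad V/b,\qquad V .$$
Since $u>1$ and $|3/b-2u|<u$, the term $g_1$ is selected first when $V$ is large. Its coefficient is $(uV-1)/(1+u^2)$.

Write $V'=V/(1+u^2)$. Up to bounded errors, the four inner products then become $0$, $3V'/b$, $V'/b$ and $V'$. Since $b<3$, the term $g_2$ is selected second.

*Step 2: the form of the later residuals.* All the remaining residuals will have the form
$$r=be+(1-ub)e'+\sum_{i}\sum_{l<q_i}\frac{z_{i,l}}{a_i}\,e_{i,l}.\tag{3.4}$$
With the convention $z_{i,q_i}=0$, such an $r$ satisfies
$$\langle r,g_1\rangle=\langle r,g_2\rangle=1,\qquad\langle r,\phi_{i,l}\rangle=1-Kz_{i,l},\qquad\langle r,h_\tau\rangle=b-\sum_iz_{i,\tau_i}.\tag{3.5}$$
The component of $Y-r$ along $e_{i,l}$ is $-(T_i+z_{i,l})/a_i$.

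It suffices to match these components with active guard and counting terms whose nonnegative weights total at most $CW$. Indeed, what then remains of $Y-r$ is
$$(V-\Gamma)e+(ub-1)g_1,\qquad\text{with }0\le\Gamma\le CW,$$
where we used $e'=g_1-ue$. By (3.3), this is a nonnegative combination of $g_1$ and $g_2$ once $V/W$ is large enough.

*Step 3: the guard terms.* Suppose that $g_1$, $g_2$ and some set of guard terms have been selected. Put $z_{i,l}=0$ if $\phi_{i,l}$ has been selected, and $z_{i,l}=-T_i$ otherwise. All selected terms are then active. The weights $T_i/(Ka_i^2)$ on the selected guard terms verify that (3.4) is the residual.

Let $i$ be the highest level that has an unselected guard term. That term has inner product $1+KT_i$. The counting terms have inner products between $b$ and $b+\sum_{j\le i}T_j$, which is strictly smaller by (3.1). Thus all the guard terms are selected, in some order, before any counting term.

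*Step 4: the counting terms.* Suppose that the counting terms selected so far are exactly those whose words precede $\omega$. We claim that the residual $r^\omega$ is given by (3.4) with
$$z_{i,l}=\delta\,1\{l<\omega_i\}.$$
For this vector, (3.5) gives
$$\langle r^\omega,h_\tau\rangle=b-\delta\,\#\{i:\tau_i<\omega_i\}.\tag{3.6}$$
This is always at least $1-(L-1)\delta>-1$, and it is at most 1 if $\tau$ precedes $\omega$. The guard terms have inner products $1$ or $1-K\delta>-1$. So the first optimality condition holds.

For the second condition, take $l<\omega_i$. Let $\tau(i,l)$ be the word that agrees with $\omega$ above level $i$, equals $l$ at level $i$, and equals $q_j$ at each level $j<i$. This word precedes $\omega$, and its term is active by (3.6). Give it the weight $(T_i+\delta)/a_i^2$. These terms match exactly the components along all $e_{i,l}$ with $l<\omega_i$.

Their only other contributions orthogonal to $e$ are along the vectors $e_{j,\omega_j}$. The contribution there is nonpositive. By (3.2) and (3.1), its magnitude is
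$$a_j\sum_{i<j}\frac{\omega_i(T_i+\delta)}{a_i^2}\le\frac1{a_j}\sum_{i<j}(T_i+\delta)\le\frac{T_j}{a_j}.$$
Hence, for $\omega_j\le l<q_j$, the component still needed along $e_{j,l}$ lies in $[-T_j/a_j,0]$. The guard term $\phi_{j,l}$ is active and supplies it with a weight in $[0,T_j/a_j^2]$. The weights total at most $CW$, which proves the claim.

By (3.6), the largest inner product with $r^\omega$ is $b$, and $h_\omega$ attains it. So there is a run that selects the counting terms in order. In this run $\mu_t\ge b$ up to and including the residual of the last word, and that residual occurs after at least $N$ steps.

*Step 5: the criterion.* Lemma 2.1(a) gives $J_t=2\langle r_t,Y\rangle-\|r_t\|^2$. We have
$$\langle r^\omega,Y\rangle\ge bV-CW,\qquad\|r^\omega\|^2\le CW .$$
Since $J_t$ is nonincreasing, $J_t\ge2bV-CW$ for $t\le N$. Also $\|Y-f\|^2=\sum_iq_iT_i^2/a_i^2\le CW$, and $V(f)\le V$ because $e\in\mathcal H$. The stated inequalities follow when $V/W$ is large enough.

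*Step 6: ties.* Lemma 6.2 gives an arbitrarily small perturbation after which each counting term before $e$ is the unique maximizer at its turn. The residuals vary continuously, so the strict inequalities in Steps 1, 3 and 5 persist, as does $\mu_t>c$. Ties among guard terms affect only their order in Step 3. ∎

## 3.3 Sharpness of the accuracy bound

**Theorem 3.2 (Lower bound at every level)** *Let $d>0$, $L\ge1$ and $1\le c<c_{L-1}$. There is $\kappa>0$, depending only on $d$, $L$ and $c$, with the following property. For every $m\ge1$ there are a finite library satisfying (D) with some constant $A$, positive numbers $\lambda$ and $V$, and vectors $Y$ and $f$, such that*
$$V(f)\le V,\qquad V(f_\lambda)\le2V,\qquad\kappa A^2V/\lambda\le m^{p_L},$$
*and every run of back-fitted pursuit satisfies*
$$\mu_t>c\lambda,\qquad J_t\ge\|Y-f\|^2+2c\lambda V+\kappa\lambda V,\qquad0\le t\le m .$$

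**Remark:** The excess $\kappa\lambda V$ is at least $\kappa^2A^2V^2m^{-p_L}$. Taking $c=c_L$ shows that (1.1) is sharp up to its constant. The same lower bound holds for every larger factor below $c_{L-1}$.

**Proof:** Take $\lambda=1$. In both cases below, $\|Y-f\|^2\le V$ and $V(f)\le V$. Hence $2V(f_\lambda)\le J^*\le3V$.

*Case 1: $L=1$.* Let $q=2m$ and $a=q^{-1/d}$. Take the library $\{\pm ae_1,\dots,\pm ae_q\}$, with the $e_j$ orthonormal. It satisfies (D) with $A=2^{1+1/d}$. Put
$$V=(4c+2)\,q/a^2,\qquad Y=f=(V/q)\sum_jae_j .$$
After at most $m$ steps, at least half of the coordinates are untouched. So $\mu_t\ge Va^2/q>c$ and $J_t\ge V^2a^2/(2q)=(2c+1)V$. Finally, $V$ is a constant multiple of $m^{1+2/d}$.

*Case 2: $L\ge2$.* Let $E=m^{1/S_L}$ and $Q_i=E^{S_i}$. Apply Lemma 3.1 with
$$q_i=\lfloor Q_i/Q_{i-1}\rfloor,\qquad a_i=Q_i^{-1/d}.$$
By (2.3), $q_ia_i^{-2}\le EQ_i$, and this equals $a_{i+1}^{-2}$ for $i<L$. So (3.2) holds, and $W\le EQ_L=m^{p_L}$. Also $N\ge Q_L=m$. Take $V=Cm^{p_L}$.

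It remains to verify (D) with $A$ independent of $m$. Given $0\le i\le L$, form cells as follows:

- group the counting terms according to $(\tau_1,\dots,\tau_i)$;
- put all guard terms of levels above $i$ in one cell;
- make the other guard terms and the starting terms singletons.

Treat the negatives in the same way. This gives at most $C'Q_i$ cells of diameter at most $C'a_{i+1}$, where $a_{L+1}=0$ and $C'$ depends only on $L$ and $c$.

For $k\ge C'$, use the largest $i$ with $C'Q_i\le k$. Then either $i=L$ or $a_{i+1}\le(C'/k)^{1/d}$. For $k<C'$, use a single cell, whose diameter is bounded. This proves (D). Since the library is finite, a sufficiently small perturbation increases $A$ by at most 1. ∎

# Chapter 4. Trade-off between the Penalty Factor and the Number of Steps

## 4.1 Inflated penalty case

**Theorem 4.1 (The staircase)** *Let $c_L<c<c_{L-1}$ and $d>0$. Let $\mathcal N_c(R)$ be the supremum of $N_c$ over all runs on problems that satisfy (D) and have $\lambda>0$ and $A^2V(f_\lambda)/\lambda\le R$. There are positive constants $C_1$ and $C_2$, depending only on $c$ and $d$, such that for all large $R$,*
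$$C_1R^{S_L/(1+S_L)}\le\mathcal N_c(R)\le C_2R^{S_L/(1+S_L)}.$$

**Remark:** The order of $\mathcal N_c$ at the break points $c=c_L$ is not determined here. By monotonicity it lies between the two adjacent orders.

**Proof:** Write $p=p_L$, so that the exponent is $1/p$. For the lower bound, apply Theorem 3.2 with $m=\lfloor(\kappa R/2)^{1/p}\rfloor$.

For the upper bound, suppose $N_c\ge2m$ with $m\ge2L$. Put $V=V(f_\lambda)$ and
$$x=4^{1/d}(A^2V/\lambda)(16L/m)^p .$$
Theorem 2.4 with $f=f_\lambda$ gives
$$J_m-J_{2m}\le J_m-J^*\le4\lambda V(1+x).$$
Lemma 2.3 with $n=m$ then gives $(c-c_L)^2\le4x(1+x)$. Hence $x\ge\eta^2/8$, where $\eta=\min\{1,c-c_L\}$. Solving for $m$ yields
$$N_c\le4L+32L\big(8\cdot4^{1/d}R/\eta^2\big)^{1/p}.\qquad∎$$

## 4.2 Exact penalty case

The $k$th Kolmogorov width of $\mathcal H$ is the infimum of $\sup_{h\in\mathcal H}\operatorname{dist}(h,S)$ over subspaces $S$ of dimension at most $k$.

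**Theorem 4.2 (Convergence to the minimum)** *Let $\lambda>0$.*

*(1) Under (D), for all $m\ge1$,*
$$J_m-J^*\le A^2V(f_\lambda)^2\min\Big\{\frac1{m+3},\ 4\Big(\frac{16}m\Big)^{2/d}\Big\}.$$

*(2) For every $d>0$ and $p>\max\{1,2/d\}$ there is $\kappa>0$ such that, for each $m$, some problem satisfying (D) has*
$$J_m-J^*>\kappa A^2V(f_\lambda)^2m^{-p}.$$

*(3) For every $\alpha>0$ and $p>1$ there are $C,\kappa>0$ such that, for each $m$, some problem has $\sup_h\|h\|\le C$, Kolmogorov widths at most $Ck^{-\alpha}$ for all $k\ge1$, and*
$$J_m-J^*>\kappa V(f_\lambda)^2m^{-p}.$$

**Remark:** By Carl's inequality [4], the convex hulls of the libraries in (3) have entropy numbers $O(k^{-\alpha})$. For $\alpha>1/2$, the unpenalized algorithm therefore converges on them at rate $m^{-2\alpha}$ [15]. So that theorem has no uniform counterpart for the penalized minimum, however large $\alpha$ is.

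**Proof:** (1) The first bound is Lemma 2.1(d). For the second, put $e_t=J_t-J^*$ and $V=V(f_\lambda)$, and let $m\ge2$. Partition $\mathcal H$ into at most $m-1$ cells. Two steps $s<t$ in $\{m+1,\dots,2m\}$ select terms from the same cell. For these steps,
$$\langle r_{t-1}-r_{s-1},h_t-h_s\rangle=\big(\mu_{t-1}-\langle r_{t-1},h_s\rangle\big)+\big(\mu_{s-1}-\langle r_{s-1},h_t\rangle\big)\ge\mu_{t-1}-\lambda .$$
By Lemma 2.1(b), the left side is at most $\sqrt{e_m}\,A(2/m)^{1/d}$. By Lemma 2.1(c), $e_{2m}\le2V(\mu_{t-1}-\lambda)$. Therefore
$$e_{2m}^2\le4A^2V^2(2/m)^{2/d}e_m,$$
and Lemma 6.1 applies with $M=2$.

(2) As $L\to\infty$, $p_L$ decreases to $\max\{1,2/d\}$. Choose $L$ with $p_L\le p$ and apply Theorem 3.2 with $c=1$.

(3) Choose $L\ge2$ with $1+2\alpha/L\le p$, and let $q=\lceil m^{1/L}\rceil$. Apply Lemma 3.1 with $c=1$ and
$$q_i=q,\qquad a_i=q^{-\alpha-(i-1)/2},\qquad V=Cq^{L+2\alpha}.$$
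Condition (3.2) holds, $W=q^{L+2\alpha}$, and $N\ge m$.

The library is uniformly bounded. It lies in a space of dimension $2+Lq$, and within distance $O(q^{-\alpha})$ of the span of $e$ and $e'$. This gives the bound on the widths.

Finally, $J_m-J^*>(b-1)V$, while $V(f_\lambda)\le2V$ and $V=O(m^p)$. ∎

# Chapter 5. Risk Bound and Examples

## 5.1 Risk of the back-fitted estimator

Consider Setting (B) of [7]. The observations $(X_i,Y_i)$, $i\le n$, are independent and identically distributed, the regression function $f^*$ is bounded, and the errors satisfy Bernstein's moment condition. Let the library have finite empirical $L_1$ metric dimension, and empirical $L_2$ metric dimension $d$. Then (D) holds in the norm $\|\cdot\|_n$, with $A$ independent of the sample.

We use the following conclusion of [7, Corollary 2.6, Theorem 4.2 and Corollary 4.3(1)]. There are a multiplier $\Lambda_n$ and an adjustment $\rho_n$, both of order $n^{-(d+2)/(2d+2)}$ up to logarithmic factors, with this property. Suppose that, for nonnegative constants $D_\beta$, an estimator satisfies
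$$\|Y-f_{\hat\beta}\|_n^2+\Lambda_n\|\hat\beta\|_1\le\inf_\beta\big\{\|Y-f_\beta\|_n^2+\Lambda_n\|\beta\|_1+D_\beta\big\},$$
where $f_\beta=\sum_h\beta_hh$. Then its truncation $Tf_{\hat\beta}$, at the level prescribed there, satisfies
$$\mathbb E\|Tf_{\hat\beta}-f^*\|^2\le C_0\Big[\inf_\beta\big\{\|f_\beta-f^*\|^2+\Lambda_n\|\beta\|_1+D_\beta\big\}+\rho_n\Big].\tag{5.1}$$
Here the norm is that of $L_2(P)$, and $C_0$ is a constant.

**Corollary 5.1** *In this setting, run back-fitted pursuit with $2\lambda=\Lambda_n$.*

*(1) The fit at step $N_4$ satisfies (5.1) with $D_\beta=3\Lambda_n\|\beta\|_1$.*

*(2) The fit at step $m=\lceil\Lambda_n^{-d/(d+2)}\rceil$ satisfies (5.1) with $D_\beta=\Lambda_n(2\|\beta\|_1+C\|\beta\|_1^2)$, where $C$ depends only on $A$ and $d$.*

**Remark:** For targets of finite variation, part (2) keeps the rate of [7] with about $n^{d/(2d+2)}$ steps, up to logarithmic factors. The computational bound of order $1/m$ in [7] requires about $n^{(d+2)/(2d+2)}$ steps for the same rate. The exponent moves from above $1/2$ to below it.

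**Proof:** Note that $V(f_\beta)\le\|\beta\|_1$. Part (1) follows from Lemma 2.1(c), and $N_4$ is finite by Theorem 4.1. Part (2) follows from Theorem 2.4 with $L=1$. ∎

## 5.2 Example libraries

For step functions on the line, $d=2$. Up to logarithmic factors, the sufficient number of steps falls from $n^{2/3}$ to $n^{1/3}$.

For indicators of a class of sets of Vapnik–Chervonenkis dimension $\mathbb D$, such as the half-spaces used in neural networks, Haussler's bound [6] allows $d=2\mathbb D$. The number falls from $n^{(\mathbb D+1)/(2\mathbb D+1)}$ to $n^{\mathbb D/(2\mathbb D+1)}$.

For a library that depends in a Lipschitz manner on a parameter in a compact subset of $\mathbb R^d$, Assumption (D) holds with that $d$.

In these examples we assert only the upper bounds. A particular library may behave better than the worst library of its dimension.

## 5.3 Concluding Comment

Under (D), the accuracy needed for a risk bound and the accuracy needed to solve the penalized problem have different computational costs. A factor above 3 on the penalty changes the risk bound only by a constant, and back-fitted pursuit reaches it with the optimal order of terms. Each of the thresholds $3,\,2,\,5/3,\,3/2,\dots$ that one then crosses raises the worst-case exponent. This happens although subsets of the original size remain accurate enough. The extra cost comes from the greedy choice of terms.

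# Chapter 6. Appendix

## 6.1 Lemma for Chapters 2 and 4

**Lemma 6.1** *Let $e_1\ge e_2\ge\cdots$ with $e_1\le B$, where $B\ge0$. Let $M\ge1$ be an integer and let $p>0$. Suppose $e_{2m}^2\le B(M/m)^pe_m$ whenever $m\ge M$ and $e_{2m}>0$. Then $e_m\le B(8M/m)^p$ for all $m\ge1$.*

**Proof:** We show by induction that $e_{2^jM}\le4^pB\,2^{-jp}$. This holds for $j=0$. If it holds for $j$, then either $e_{2^{j+1}M}\le0$ or
$$e_{2^{j+1}M}\le\big(B2^{-jp}\cdot4^pB2^{-jp}\big)^{1/2}=4^pB\,2^{-(j+1)p}.$$
For $2^jM\le m<2^{j+1}M$, use monotonicity and $2^{-j}<2M/m$. For $m<M$, use $e_m\le B$. ∎

## 6.2 Lemma for Chapter 3

**Lemma 6.2** *In the run constructed for Lemma 3.1, let $h^1,\dots,h^N=e$ be the counting terms in order, and let $r^n$ be the residual just before $h^n$ is selected. The residuals depend continuously on the selected terms. There are arbitrarily small perturbations of $h^1,\dots,h^{N-1}$ and their negatives, within the same space, after which $h^n$ is the unique maximizer at its turn for every $n<N$.*

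**Proof:** By the optimality conditions, a residual is the projection of $Y$ onto the set
$$\{r:|\langle r,h\rangle|\le1\text{ for all selected }h\},$$
and its norm is at most $\|Y\|$. Suppose each term moves by at most $\eta$. Then either residual, divided by $1+\eta\|Y\|$, is feasible for the other problem. So the distances from $Y$ converge as $\eta\to0$, and strong convexity gives convergence of the projections.

The feasible sets decrease with $n$. For $j<n$ we therefore have $\langle Y-r^j,r^n-r^j\rangle\le0$, and hence
$$\langle Y-r^n,r^j-r^n\rangle\ge\|r^j-r^n\|^2>0 .$$
Choose $\theta_n$ with
$$\langle Y-r^n,r^n\rangle<b\,\theta_n<\min_{j<n}\langle Y-r^n,r^j\rangle,$$
where the minimum is $\infty$ for $n=1$. Since $\langle r^j,e\rangle=b$ for all $j$, the vector $w_n=\theta_ne-(Y-r^n)$ satisfies
$$\langle r^n,w_n\rangle>0,\qquad\langle r^j,w_n\rangle<0\quad(j<n).$$

Now replace $h^n$ by $h^n+\eta_nw_n$, in the order $n=N-1,N-2,\dots,1$. Each $\eta_n>0$ is chosen after those of larger index. The replacement of $h^n$ leaves $r^1,\dots,r^n$ unchanged, and it has three effects.

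- At $r^n$, the new term has inner product above $b$, while all other terms have inner product at most $b$.
- At $r^j$ with $j<n$, its inner product decreases, and it stays above $-b$ for small $\eta_n$. So $h^j$ is still a maximizer there, with value $b$.
- At $r^j$ with $n<j<N$, the uniqueness already obtained persists by continuity, for small $\eta_n$.

After the last replacement, all the maximizers are unique. ∎

# Bibliography

[1] A. R. Barron, A. Cohen, W. Dahmen, and R. DeVore. Approximation and learning by greedy algorithms. *Annals of Statistics*, 36:64–94, 2008.

[2] K. Bredies, M. Carioni, S. Fanzon, and D. Walter. Asymptotic linear convergence of fully-corrective generalized conditional gradient methods. *Mathematical Programming*, 205:135–202, 2024.

[3] K. Bredies and H. K. Pikkarainen. Inverse problems in spaces of measures. *ESAIM: Control, Optimisation and Calculus of Variations*, 19:190–218, 2013.

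[4] B. Carl. Entropy numbers, s-numbers, and eigenvalue problems. *Journal of Functional Analysis*, 41:290–306, 1981.

[5] A. Flinth, F. de Gournay, and P. Weiss. On the linear convergence rates of exchange and continuous methods for total variation minimization. *Mathematical Programming*, 190:221–257, 2021.

[6] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

[7] C. Huang. *Risk of Penalized Least Squares, Greedy Selection and ℓ₁-Penalization for Flexible Function Libraries*. PhD thesis, Yale University, 2008.

[8] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20:608–613, 1992.

[9] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

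[10] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. In *Advances in Neural Information Processing Systems 28*, 2015.

[11] Y. Li and J. W. Siegel. Entropy-based convergence rates of greedy algorithms. *Mathematical Models and Methods in Applied Sciences*, 34:779–802, 2024.

[12] Y. Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 85:98–109, 1996.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20:2807–2832, 2010.

[15] J. W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory*, 68:3354–3361, 2022.

[16] Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces. Preprint, arXiv:2612.28766, 2026.

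[17] The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. Preprint, arXiv:2612.16902, 2026.
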